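# Score Projection onto Estimated Principal Subspaces: Sharp Conditions for Chi-Squared Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Association between an outcome and an image is often tested after the image has been reduced to a few principal components. The projected score test of Vandekar, Reiss and Shinohara has a chi-squared limit when its subspace is fixed in advance. Its adaptive version takes the subspace from the estimated information matrix, which depends on the outcome. We determine when the limit survives this choice. For a fixed number $r$ of components, it holds in every regular model with information eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ if and only if $\sum_{k>r}\lambda_k/(\lambda_r-\lambda_k)=o(\sqrt n)$. Sufficiency is a case of a theorem that allows any ambient dimension, a growing number of components, skewed scores and tied eigenvalues. Under polynomial eigenvalue decay, the valid range among dimensions $r=o(n)$ is exactly $r=o\{n^{2/3}/(\log n)^{4/3}\}$. We also find a noncentral limit at the boundary, which shows that the type 1 error in logistic regression can be inflated even when the components are estimated consistently.

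## 1 Introduction

Imaging and genetic studies routinely record many more variables than subjects. A test of association must then concentrate on a limited number of directions, and the data are commonly used to find them. Whether the test keeps its level depends on how those directions are related to the quantity being tested.

Let $Y_1,\dots,Y_n$ be iid with density $f(y;\alpha,\beta)$, where $\alpha\in\mathbb R^m$ is a nuisance parameter, and consider $H_0:\beta=\beta_0$ for $\beta\in\mathbb R^p$. Let $S$ be the average score for $\beta$ at the null maximum likelihood estimate $(\hat\alpha,\beta_0)$. Let $\hat\Omega_F$ be the average outer product of the full scores at that point. Its Schur complement $\hat\Omega=\hat\Omega_\beta-\hat\Omega_{\beta\alpha}\hat\Omega_\alpha^{-1}\hat\Omega_{\alpha\beta}$ estimates the efficient information $\Omega$. Extending the test of Rao (1948), Vandekar et al. (2017) defined the projected score test (PST) for a subspace $\mathbb L$ through
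$$
R^{\mathbb L}=\max_{\zeta\in\mathbb L\setminus\{0\}} n\,\frac{(\zeta^TS)^2}{\zeta^T\hat\Omega\zeta}.
$$
Their Theorem 2.2 gives a $\chi^2_r$ null limit for a fixed subspace of fixed dimension $r$. The adaptive procedure of their Section 3.2, applied with $p=18{,}715$ and $n=628$, uses the leading eigenvectors of $\hat\Omega$. That subspace is computed from the same scores as $S$, and the theorem does not cover it.

Much is known when no subspace is selected and there is no nuisance parameter, since the statistic is then equivalent to Hotelling's. Wang and Zhou (2026) characterize the chi-squared limit in fixed dimension, and Liu et al. (2026) give error bounds. Pan and Zhou (2011) and Li et al. (2026) treat growing dimension. Eaton and Efron (1970) and Boot and Ligtenberg (2023) exploit sign symmetry.

Estimated subspaces have been handled in two ways. Läuter (1996) and Läuter et al. (1998) obtain exact tests, for every spectrum, from normality or left-spherical invariance. Without invariance, one shows that the estimated eigenvectors are accurate. Horváth et al. (2013) do this for a fixed number of components, and Fremdt et al. (2014) and Kong et al. (2016) let the number grow slowly under spacing conditions. The sharpest tools we know for this approach are the relative perturbation bounds of Jirak and Wahl (2020, 2023). For polynomially decaying eigenvalues, their expansions of the $r$th eigenvector stop near $r=\sqrt n$.

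In this paper we bound the effect of estimating the subspace by one spectral quantity, a regularized form of the relative rank of Jirak and Wahl. The bound needs neither symmetry nor an eigenvalue gap, and it gives the chi-squared approximation well past $r=\sqrt n$. For fixed $r$ our condition is of the type their theory suggests, and we prove that it is also necessary. This does not follow from lower bounds for eigenvector estimation, because Läuter's tests remain exact with arbitrarily inaccurate eigenvectors. We also prove necessity for growing $r$ over a class of spectra that includes polynomial decay.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Sample averages are denoted by $\mathbb P_n$. Transposes of complex arrays involve no conjugation. The positive constants $c,C$ do not depend on $n$ and may change between lines.

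## 2 The Projected Score Test on an Estimated Subspace

Section 2.1 gives the main theorem, and Section 2.2 gives a converse. Section 2.3 settles the case of fixed $r$. The model, $p$ and $r$ may all depend on $n$, with $1\le r\le p$ and $r<n-m$. A sequence of models is called *regular* if it satisfies the conditions of Appendix A.1. These require fixed $m$, bounded standardized eighth moments and smoothness in $\alpha$. Probabilities are computed under $H_0$.

### 2.1 PST for principal subspaces

Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Omega$, with orthonormal eigenvectors $q_k$, and put $\lambda_{p+1}=0$. Define $\hat\lambda_k$ and $\hat q_k$ from $\hat\Omega$ in the same way, breaking ties arbitrarily.

**Definition 2.1.** The *principal PST statistic* is $R^{\mathbb L}$ for $\mathbb L=\operatorname{span}(\hat q_1,\dots,\hat q_r)$, that is,
$$
R=\sum_{k\le r}T_k,\qquad T_k=n(\hat q_k^TS)^2/\hat\lambda_k .
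$$
We set $R=0$ when this expression is undefined.

Let $U_i$ be the efficient score of observation $i$ at the true parameter. The vector $\xi_i$ with coordinates $\xi_i^{(k)}=q_k^TU_i/\sqrt{\lambda_k}$ has mean zero and identity covariance. Put $Z=n^{-1/2}\sum_i\xi_i$.

**Definition 2.2.** Let $\tau=(\lambda_r+\lambda_{r+1})/2$ and
$$
\rho(t)=\sum_{k=1}^p\frac{\lambda_k}{|\lambda_k-\tau|+t\tau}.
$$
Let $\delta$ be the unique positive solution of $n\delta=\rho(\delta)$. The *selection cost* is $\Delta=n\delta^2$.

One can read $\delta$ as the relative resolution of the sample spectrum near $\tau$. When $\delta$ is small, each eigenvalue within $\delta\tau$ of $\tau$ adds an amount of order one to $\Delta=\delta\rho(\delta)$. Since $\rho(t)\ge r$ for $t\le1$,
$$
r^2/n\le\Delta\le\rho(0)^2/n. \tag{1}
$$

**Theorem 2.3.** *In any regular sequence of models with $\Delta=o(n^{1/3})$,*
$$
R=\sum_{k\le r}Z_k^2+O_P\big(\Delta+\sqrt\Delta\big). \tag{2}
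$$
*In any regular sequence with $\Delta=o(\sqrt r)$, expansion (2) holds and*
$$
\sup_x\big|\mathbb P(R\le x)-\mathbb P(\chi^2_r\le x)\big|\to0. \tag{3}
$$

The proof is in Appendices A.2 and A.3. The theorem places no restriction on $p$, and it permits $\lambda_r=\lambda_{r+1}$ when $r\to\infty$. A subspace fixed in advance corresponds to a submodel with $p=r$, for which $\Delta\le4r^2/n$. Under our moment conditions, the theorem of Vandekar et al. is therefore a special case.

### 2.2 Failure of the chi-squared approximation

Let $\rho^-(t)$ be the part of $\rho(t)$ with $k>r$. The next result shows that the condition $\Delta=o(\sqrt r)$ cannot be relaxed when a fixed share of the cost comes from eigenvalues that are resolved as lying below $\tau$.

**Theorem 2.4.** *Let a sequence of spectra and dimensions $r$ be given. Suppose that there are $d_n\to0$ with $d_n/\delta\to\infty$ such that*
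$$
\sqrt r+\#\{k\le r:\lambda_k\le(1+d_n)\tau\}=O\{\rho^-(d_n)^2/n\}. \tag{4}
$$
*Then for every nominal level and every $\epsilon>0$, there is a regular sequence of models with these spectra in which the $\chi^2_r$ test based on $R$ has type 1 error at least $1-\epsilon$ for all large $n$.*

The proof is in Appendix A.4.

### 2.3 The PST for fixed $r$

For fixed $r$, the converse needs no side condition.

**Theorem 2.5.** *Fix $r$ and let any sequence of spectra be given. Then $R$ converges in law to $\chi^2_r$ in every regular sequence of models with these spectra if and only if*
$$
\sum_{k>r}\frac{\lambda_k}{\lambda_r-\lambda_k}=o(\sqrt n), \tag{5}
$$
*where a zero denominator makes the sum infinite. Condition (5) is equivalent to $\Delta\to0$.*

At the boundary, and with a gap, the distortion has an explicit form in each model.

**Theorem 2.6.** *Consider a regular sequence with $r$ fixed, $\limsup\lambda_{r+1}/\lambda_r<1$ and $\Delta=O(1)$. Then*
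$$
R=\sum_{j\le r}(Z_j+b_j)^2+o_P(1),\qquad 
b_j=\frac1{\sqrt n}\sum_{k>r}\frac{\lambda_k}{\lambda_j-\lambda_k}\,\mathbb E\,\xi^{(j)}(\xi^{(k)})^2 .
$$
*Thus, if $\sum_jb_j^2\to\nu$, the limit is noncentral $\chi^2_r$ with parameter $\nu$.*

These theorems are proved in Appendices A.5 and A.6.

## 3 Specifying the Subspace

### 3.1 The principal subspace in logistic regression

Consider logistic regression on an image, with an intercept as the nuisance parameter and a fixed case probability $\pi_0$. Let $\gamma=(\gamma_1,\dots,\gamma_p)$ be the standardized principal components of the image. The model is regular if $\|u^T\gamma\|_8\le C|u|$ for all $u$, and
$$
\mathbb E\,\xi^{(j)}(\xi^{(k)})^2=\frac{1-2\pi_0}{\sqrt{\pi_0(1-\pi_0)}}\;\mathbb E\,\gamma_j\gamma_k^2 .
$$
Distortion therefore arises when the classes are unbalanced and a retained component is correlated with the variability of the discarded ones.

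For example, take $r=1$, $\pi_0=1/5$ and component variances $(2,1,\dots,1)$. Let $\gamma_1$ be a random sign, and given $\gamma_1$ let the other components be independent $N(0,1+\gamma_1/2)$. Then $b_1=3(p-1)/(4\sqrt n)$. If $p\sim2\sqrt n$, a nominal 5% test has limiting size $0.32$, although the leading eigenvector is estimated consistently.

### 3.2 Choosing a dimension

Suppose (5) holds at each of the fixed dimensions $r_1<\dots<r_J$. By (2), the increments of the corresponding statistics converge to independent chi-squared variables. This is the property used by the sequential procedure of Vandekar et al. The $o_P(1)$ remainder persists under contiguous alternatives, so estimating the subspace costs no local power.

For growing dimensions, Theorems 2.3 and 2.4 together locate the threshold, including its logarithmic factor.

**Corollary 3.1.** *Let $\lambda_k=k^{-a}$ for a fixed $a>1$, with $p\ge2r$, $r\to\infty$ and $r=o(n)$. Then (3) holds in every regular sequence with these spectra if and only if*
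$$
r=o\{n^{2/3}/(\log n)^{4/3}\}.
$$

The calculation is in Appendix A.7.

## 4 Discussion

The chi-squared calibration of the PST extends to a subspace estimated from the same scores whenever $\Delta=o(\sqrt r)$. Consistency of the subspace does not suffice, as Section 3.1 shows. Conversely, a large subspace tolerates tied eigenvalues at its boundary.

The results have limitations. We use eighth moments, whereas the theorem for a fixed subspace needs only second moments, and we keep $m$ fixed. For growing $r$ we prove necessity only under (4), and we do not claim it for every spectrum. Finally, necessity refers to validity over all regular models with a given spectrum. Particular models, such as those with normal scores, remain calibrated outside this range.

## Appendix A

### A.1 Conditions for Theorem 2.3

Let $\psi(y,a)\in\mathbb R^{m+p}$ be the full score at $(a,\beta_0)$, with blocks $\psi_\alpha$ and $\psi_\beta$. Write $\psi=\psi(Y_1,\alpha)$ and $\Omega_F=\mathbb E\psi\psi^T$. The efficient score is $U=\psi_\beta-\Omega_{\beta\alpha}\Omega_\alpha^{-1}\psi_\alpha$. A sequence of models is regular if $m\ge0$ is fixed and the following hold for some constant $K$.

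1. $\mathbb E\psi=0$, $\Omega_F$ is nonsingular, and $\|u^T\psi\|_8\le K\|u^T\psi\|_2$ for all $u$.
2. $\psi(y,\cdot)$ is twice continuously differentiable on $|a-\alpha|\le1/K$. On that ball, every partial derivative of order one or two satisfies $\|\sup_a|u^T\partial\psi(Y_1,a)|\,\|_4\le K\|u^T\psi\|_2$ for all $u$. At $a=\alpha$, the matrix $-\mathbb E\,\partial\psi/\partial a^T$ equals the first $m$ columns of $\Omega_F$.
3. $\hat\alpha-\alpha=O_P(n^{-1/2})$, and $\mathbb P_n\psi_\alpha(\cdot,\hat\alpha)=0$ with probability tending to one.

Conditions 2 and 3 are empty when $m=0$.

### A.2 Details for Section 2.1

Assume $\Delta=o(n^{1/3})$. After a rotation and a rescaling, $\Omega=\Lambda=\operatorname{diag}(\lambda_k)$ and $\tau=1$. Write $\rho=\rho(\delta)$. For large $n$,
$$
\Delta=\rho\delta=\rho^2/n,\qquad 1\le\rho=o(n^{2/3}).
$$
Put $H_i=\xi_i\xi_i^T-I$ and $H=n^{-1}\sum_iH_i$. Define $\hat H$ and $\hat Z$ by
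$$
\hat\Omega=\Lambda^{1/2}(I+\hat H)\Lambda^{1/2},\qquad \sqrt n\,S=\Lambda^{1/2}\hat Z .
$$

Fix $M\ge1$ and let $\vartheta=M\delta\to0$. For $x>0$ and $0<\theta\le\pi$, put $\varphi_\theta(x)=x/(x-e^{\mathrm i\theta})$. We have
$$
|x-e^{\mathrm i\theta}|^2=(x-1)^2+2x(1-\cos\theta),\qquad 
c(|x-1|+\theta)\le|x-e^{\mathrm i\theta}|\le|x-1|+\theta. \tag{A1}
$$
Let $a(x)=|\varphi_\vartheta(x)|$, which bounds $|\varphi_\theta(x)|$ for $\theta\ge\vartheta$, and let $A=\operatorname{diag}\{a(\lambda_k)\}$. For an absolute constant $C_0$,
$$
\operatorname{tr}A\le C_0\rho,\qquad \|A\|\le C_0/\vartheta,\qquad \|A\|\operatorname{tr}A\le C_0^2\,n/M. \tag{A2}
$$
Condition 1 and Minkowski's inequality give $\|\,|J\xi|\,\|_8\le C\|J\|_F$ for every deterministic complex matrix $J$.

**Lemma A.1.** *We have $|A^{1/2}(\hat Z-Z)|^2=O_P(\delta)$. Also $\hat H=H+D_1+D_2$, where $\|D_1\|=O_P(n^{-1/2})$ and $\|A^{1/2}D_2A^{1/2}\|=O_P(\delta)$. The matrix $D_1$ does not depend on $M$.*

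*Proof.* Let $\chi=\Omega_\alpha^{-1/2}\psi_\alpha$. Let $\hat\xi$ and $\hat\chi$ be the same linear functions of the score as $\xi$ and $\chi$, evaluated at $\hat\alpha$. The likelihood equations and the invariance of the Schur complement give
$$
\hat Z=\sqrt n\,\mathbb P_n\hat\xi,\qquad 
I+\hat H=\mathbb P_n\hat\xi\hat\xi^T-\mathbb P_n\hat\xi\hat\chi^T(\mathbb P_n\hat\chi\hat\chi^T)^{-1}\mathbb P_n\hat\chi\hat\xi^T .
$$
With $h=\hat\alpha-\alpha$, expand $\hat\xi=\xi+\sum_jh_j\partial_j\xi+e$. Condition 2, applied to each coordinate, yields
$$
\mathbb E\,\partial_j\xi=0,\qquad \mathbb E|A^{1/2}\partial_j\xi|^4\le C\rho^2,\qquad \mathbb P_n|A^{1/2}e|^2=O_P(\rho/n^2).
$$
These prove the claim about $\hat Z$.

Take $D_1=\sum_jh_j\mathbb E(\partial_j\xi\,\xi^T+\xi\,\partial_j\xi^T)$. Its norm is $O(|h|)$ by Cauchy–Schwarz. After weighting by $A^{1/2}$ on both sides, the corresponding centered average has Frobenius norm $O_P(|h|\rho/\sqrt n)=O_P(\delta)$. The other terms of $\mathbb P_n(\hat\xi\hat\xi^T-\xi\xi^T)$ have weighted norm $O_P(\rho/n)$, again by Cauchy–Schwarz.

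Finally, $\mathbb E\xi\chi^T=0$ and the analogous expansion of $\hat\chi$ give $\|A^{1/2}\mathbb P_n\hat\xi\hat\chi^T\|^2=O_P(\rho/n)$ and $\mathbb P_n\hat\chi\hat\chi^T=I+o_P(1)$. This bounds the Schur term. ∎

The next lemma must not lose a logarithm. Its proof combines the variational method of Catoni and Giulini (2017) and Zhivotovskiy (2024) with a separate treatment of large projections, as in Adamczak et al. (2010).

**Lemma A.2.** *For every $\epsilon>0$ there is an $M$ such that $\limsup_n\mathbb P(\|A^{1/2}\hat HA^{1/2}\|>\epsilon)\le\epsilon$.*

*Proof.* Put $\eta=M^{-1/2}$. The constants in $O_P(\eta)$ below do not depend on $M$. Since $\|A\|\le C_0\eta\sqrt n$ by (A2), Lemma A.1 reduces the claim to
$$
\|A^{1/2}HA^{1/2}\|=O_P(\eta)+o_P(1).
$$
Let $X_i=A^{1/2}\xi_i$, $t=\operatorname{tr}A$ and $\bar a=C_0/\vartheta$, so that $\bar at\le Cn\eta^2$. If $t\le\bar a$, then $\mathbb E\|A^{1/2}HA^{1/2}\|_F^2\le Ct^2/n\le C\eta^2$ and we are done.

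Otherwise put $\sigma^2=\bar a/t\le1$, $L=\bar a^2/\eta$ and $g_w(x)=\min\{(w^Tx)^2,L\}$. Because $e^x\le1+x+x^2$ for $|x|\le1$, both variables
$$
\exp\{\pm nL^{-1}(\mathbb P_n-\mathbb E)g_w-nK^4L^{-2}(w^TAw)^2\}
$$
have mean at most one. Their integrals against $w\sim N(0,\sigma^2I)$ are thus $O_P(1)$.

For a unit vector $u$, let $\mathbb E_u$ denote integration over $w\sim N(u,\sigma^2I)$. This law has Kullback–Leibler divergence $1/(2\sigma^2)$ from $N(0,\sigma^2I)$, and $\mathbb E_u(w^TAw)^2\le C\bar a^2$. A change of measure and Jensen's inequality give
$$
\sup_u|(\mathbb P_n-\mathbb E)\mathbb E_ug_w|\le \frac{C\bar a^2}{L}+\frac Ln\Big\{\frac1{2\sigma^2}+O_P(1)\Big\}=O_P(\eta).
$$

Now
$$
\mathbb E_ug_w(x)=(u^Tx)^2+\sigma^2|x|^2-\mathbb E_u\{(w^Tx)^2-L\}_+ .
$$
The centered average of $\sigma^2|X|^2$ is $O_P(\bar a/\sqrt n)=O_P(\eta)$. The last term has expectation at most $C\bar a^2/L=C\eta$, and it is bounded pointwise by
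$$
2(u^Tx)^2\,1\{(u^Tx)^2>L/4\}+C\sigma^4|x|^4/L .
$$
The second summand has sample average $O_P(\eta)$.

For the first summand, let $k=\lceil n/L\rceil=O(1+\Delta)=o(n^{1/3})$. We have $\mathbb E|X_1^TX_2|^8\le C(\operatorname{tr}A^2)^4\le Cn^4$. Bounding the off-diagonal part of a Gram matrix by its Frobenius norm and using Hölder's inequality,
$$
\max_{|\mathcal J|\le k}\Big\|\sum_{i\in\mathcal J}X_iX_i^T\Big\|
\le\max_i|X_i|^2+k^{3/4}\Big(\sum_{i\ne j}|X_i^TX_j|^8\Big)^{1/8}.
$$
The right side is $O_P(n^{1/4}\rho+k^{3/4}n^{3/4})=o_P(n)$. Since $kL/4\ge n/4$, with probability tending to one no $u$ has $k$ indices with $(u^TX_i)^2>L/4$. The same display then shows that the first summand has average $o_P(1)$, uniformly in $u$. ∎

We express the spectral cutoff as a contour integral, a standard device (see Mas and Ruymgaart, 2015). The contour stops short of the spectrum and carries an endpoint correction in the spirit of Pleijel (1963). For a function $g$ of $\theta$, define
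$$
\mathcal I[g]=\frac1\pi\Big(\int_\vartheta^\pi+\int_\vartheta^{2\vartheta}\Big)\operatorname{Re}g\,d\theta .
$$

**Lemma A.3.** *Let $\vartheta\le1/2$ and $x,y,y'>0$.*

*(i) Let $\iota\in\{0,1\}$. If $\iota=1\{x>1\}$ or $|x-1|\le\vartheta$, then $|\mathcal I[\varphi(x)]-\iota|\le C\vartheta\operatorname{Im}\varphi_\vartheta(x)$.*

*(ii) $\int_\vartheta^\pi|\varphi_\theta(x)|^2d\theta\le Ca(x)$.*

*(iii) $|\mathcal I[\varphi(x)\varphi(y)]|\le Ca(y)$ and $|\mathcal I[\varphi(x)\varphi(y)\varphi(y')]|\le Ca(y)a(y')$.*

*Proof.* We have
$$
\operatorname{Re}\varphi_\theta(x)=\frac12+\frac{x^2-1}{2|x-e^{\mathrm i\theta}|^2},\qquad 
\operatorname{Im}\varphi_\theta(x)=\frac{x\sin\theta}{|x-e^{\mathrm i\theta}|^2}.
$$
The Poisson integral gives $\int_0^\pi|\operatorname{Re}\varphi_\theta|\,d\theta\le\pi$. For $x\ne1$ it also gives $\int_0^\pi\operatorname{Re}\varphi_\theta\,d\theta=\pi1\{x>1\}$.

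If $|x-1|\le\vartheta$, then $|\mathcal I[\varphi(x)]|\le2$ and $\vartheta\operatorname{Im}\varphi_\vartheta(x)\ge c$. Otherwise the error in (i) is
$$
\frac1\pi\Big|\int_0^\vartheta\operatorname{Re}(\varphi_\theta-\varphi_{\theta+\vartheta})\,d\theta\Big|
\le\frac{C\vartheta^3x(x+1)}{|x-1|^3}\le\frac{C\vartheta^2x}{|x-e^{\mathrm i\vartheta}|^2}.
$$
This proves (i).

Treating $x\le2$ and $x>2$ separately in (A1) gives
$$
\int_\vartheta^\pi\frac{x+x^2}{|x-e^{\mathrm i\theta}|^2}\,d\theta\le Ca(x), \tag{A3}
$$
which contains (ii).

Also, (A1) gives $\sin\theta\operatorname{Im}\varphi_\theta(x)\le1$. Hence
$$
\int_\vartheta^\pi\operatorname{Im}\varphi_\theta(x)\operatorname{Im}\varphi_\theta(y)\,d\theta\le Ca(y)
$$
by (A3). For (iii), use $|\operatorname{Re}(\varphi(x)g)|\le|\operatorname{Re}\varphi(x)||g|+\operatorname{Im}\varphi(x)|\operatorname{Im}g|$ with $g=\varphi(y)$ or $g=\varphi(y)\varphi(y')$. In the second case, $|\operatorname{Im}g|\le a(y')\operatorname{Im}\varphi(y)+a(y)\operatorname{Im}\varphi(y')$. ∎

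### A.3 Proof of Theorem 2.3

By Lemma A.2, it suffices to prove (2) for fixed $M$ on the event $\|A^{1/2}\hat HA^{1/2}\|\le1/2$. For $\vartheta\le\theta\le\pi$, put
$$
B=\operatorname{diag}\{\varphi_\theta(\lambda_k)\},\qquad G=(B^{-1}+\hat H)^{-1},\qquad 
F=\hat Z^TG\hat Z=nS^T(\hat\Omega-e^{\mathrm i\theta}I)^{-1}S .
$$
The diagonal entries of $AB^{-1}$ have modulus at least one, so
$$
\|A^{-1/2}GA^{-1/2}\|\le2. \tag{A4}
$$

*Step 1: smoothing the cutoff.* On our event, $\pm(\hat\Omega-\Lambda)\preceq(|\Lambda-I|+\vartheta I)/2$. The min–max principle gives $\hat\lambda_r\ge1-\vartheta/2$ and $\hat\lambda_{r+1}\le1+\vartheta/2$. Lemma A.3(i) therefore applies to each positive $\hat\lambda_k$, and to each $\lambda_k$, with $\iota=1\{k\le r\}$.

The vector $S$ lies in the range of $\hat\Omega$. Indeed, $S$ and $\hat\Omega$ are the first and second sample moments of the residuals from regressing the fitted $\beta$-scores on the fitted $\alpha$-scores. Thus $F=\sum_{\hat\lambda_k>0}T_k\varphi_\theta(\hat\lambda_k)$. By Lemma A.3(i) and (A4),
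$$
|R-\mathcal I[F]|+\Big|\sum_{k\le r}Z_k^2-\mathcal I[Z^TBZ]\Big|
\le C\vartheta\big(|A^{1/2}\hat Z|^2+|A^{1/2}Z|^2\big)=O_P(\Delta).
$$
It remains to bound $\mathcal I[F-Z^TBZ]$.

*Step 2: an exact expansion.* Let $t_k=\mathbb E\,\xi(\xi^{(k)})^2$, so that $|t_k|\le K^2$. Define
$$
\mu=\mathbb E(HBZ)=n^{-1/2}\sum_kB_{kk}t_k,\qquad W=HBZ-\mu,\qquad v=B(Z-\mu),
$$
$$
e=\hat Z-G^{-1}v=(\hat Z-Z)-W+HB\mu-(\hat H-H)v .
$$
Since $G$ is symmetric, $F=2v^T\hat Z-v^TG^{-1}v+e^TGe$. Multiplying out gives
$$
\begin{aligned}
F-Z^TBZ={}&\mu^TB\mu-2\mu^TBZ\\
&-(Z^TBHBZ-2\mu^TBZ)+2\mu^TBW-\mu^TBHB\mu\\
&+2v^T(\hat Z-Z)-v^T(\hat H-H)v+e^TGe .
\end{aligned}\tag{A5}
$$

*Step 3: the first line of (A5).* Lemma A.3(iii) gives
$$
|\mathcal I[\mu^TB\mu]|\le\frac Cn\sum_{k,l}a(\lambda_k)a(\lambda_l)|t_k||t_l|\le C\Delta,
$$
$$
\|\mathcal I[\mu^TBZ]\|_2\le\frac C{\sqrt n}\sum_ka(\lambda_k)|t_k|\le C\sqrt\Delta .
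$$
For all other terms we use $|\mathcal I[g]|\le\int_\vartheta^\pi|g|\,d\theta$.

*Step 4: the second line.* Put $s^2=\|B\|_F^2+|B\mu|^2+\Delta$. We have $|\mu|^2\le C\Delta$, $\|B\|\le C/\theta$ and $\Delta/\vartheta\le\rho$. Together with Lemma A.3(ii), these give
$$
\int_\vartheta^\pi s^2\,d\theta\le C\rho. \tag{A6}
$$
Let $y_i=H_iB\xi_i$, which has mean $\sqrt n\,\mu$. For deterministic $J$ and $w$, Hölder's inequality gives
$$
\mathbb E|JH_1w|^2\le C\|J\|_F^2|w|^2,\qquad \mathbb E|Jy_1|^2\le C\|J\|_F^2\rho^2 .
$$
Now $n^{3/2}W=\sum_i(y_i-\mathbb Ey_i)+\sum_{i\ne l}H_iB\xi_l$, and terms with different index sets are uncorrelated. Hence
$$
\mathbb E|JW|^2\le C\|J\|_F^2\,\frac{\|B\|_F^2+\Delta}{n},\qquad 
\mathbb E|JHB\mu|^2\le C\|J\|_F^2\,\frac{s^2}{n}. \tag{A7}
$$
Taking $J=\mu^TB$ bounds the $L^1$ norms of $\mu^TBW$ and $\mu^TBHB\mu$ by $Cs^2/\sqrt n$.

Next split $Z^TBHBZ=n^{-2}\sum_{i,j,l}\xi_j^TBH_iB\xi_l$ according to which indices coincide.

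- With all indices distinct, the sum is completely degenerate and has $L^2$ norm at most $C\|B\|_F^2/\sqrt n$.
- With $j=l\ne i$, conditioning on $\xi_j$ gives $L^1$ norm at most $C\|B\|_F^2/\sqrt n$.
- With $i=j=l$, the $L^1$ norm is at most $C\rho^2/n=C\Delta$.
- Each of the cases $i=j\ne l$ and $i=l\ne j$ contributes $(1-1/n)\mu^TBZ+n^{-2}\sum_{i\ne l}(y_i-\mathbb Ey_i)^TB\xi_l$. This differs from $\mu^TBZ$ by at most $C\|B\|_F\rho/n\le Cs^2/\sqrt n$ in $L^2$.

The second line of (A5) thus has $L^1$ norm at most $C(s^2/\sqrt n+\Delta)$. By (A6), its integral is $O_P(\sqrt\Delta+\Delta)$.

*Step 5: the third line.* We have $\int|v|^2d\theta=O_P(\rho)$ by (A6), and
$$
\sup_\theta|A^{-1/2}v|^2\le2|A^{1/2}Z|^2+C\|A\|\Delta=O_P(\rho).
$$
By Lemma A.1, the integrals of $|v^T(\hat Z-Z)|$ and $|v^TD_1v|$ are $O_P(\sqrt\Delta)$, and that of $|v^TD_2v|$ is $O_P(\Delta)$.

Finally, $|e^TGe|\le2|A^{1/2}e|^2$ by (A4). Using (A7) with $J=A^{1/2}$, and Lemma A.1 for the remaining parts of $e$,
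$$
\int_\vartheta^\pi|A^{1/2}e|^2d\theta=O_P\big(\delta+\rho^2/n+\|A\|\rho/n+\delta^2\rho\big)=O_P(\Delta).
$$
This proves (2).

*Step 6: the limit law.* If $\Delta=o(\sqrt r)$, then (1) gives $r=o(n^{2/3})$ and hence $\Delta=o(n^{1/3})$. The remainder in (2) is $o_P(\sqrt r)$. By passing to subsequences, we may assume that $r$ is constant or tends to infinity. In the first case, (3) follows from Lyapunov's theorem.

In the second case, let $h_{ij}=\sum_{k\le r}\xi_i^{(k)}\xi_j^{(k)}$. Then
$$
\sum_{k\le r}Z_k^2=r+O_P(r/\sqrt n)+\frac2n\sum_{i<j}h_{ij}.
$$
Hall (1984, Theorem 1) shows that such a degenerate sum $\sum_{i<j}h_{ij}$ is asymptotically normal with variance $n^2\mathbb Eh_{12}^2/2$, provided that
$$
\mathbb E\{\mathbb E(h_{13}h_{23}\mid\xi_1,\xi_2)^2\}+n^{-1}\mathbb Eh_{12}^4=o\{(\mathbb Eh_{12}^2)^2\}.
$$
Here the left side is at most $r+Cr^2/n$, and $\mathbb Eh_{12}^2=r$. So $(R-r)/\sqrt{2r}$ and $(\chi^2_r-r)/\sqrt{2r}$ both tend to $N(0,1)$, which gives (3). ∎

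### A.4 Proof of Theorem 2.4

In all our counterexamples, $m=0$ and $U=\Lambda^{1/2}\xi$, where $\xi$ is a finite mixture of possibly singular normal laws with mean zero and identity covariance. Such a $U$ is the score at $\beta=0$ in the exponential family with density proportional to $e^{\beta^Ty}$ relative to the law of $U$. Only Condition 1 needs checking.

Koltchinskii and Lounici (2017) prove that the sample second moment matrix of $n$ independent $N(0,A)$ vectors has expected operator norm error at most $C\{(\|A\|\operatorname{tr}A/n)^{1/2}+\operatorname{tr}A/n\}$. Suppose a block of $\xi$ has the form $\sigma g$, where $g$ is standard normal and $\sigma$ is an independent scale with at most three values. Applying their bound to each group gives, on this block and for any $A\succeq0$,
$$
\mathbb E\big(\|A^{1/2}HA^{1/2}\|\,\big|\,\sigma_1,\dots,\sigma_n\big)
\le C\sqrt{\frac{\mathbb P_n\sigma^4\,\|A\|\operatorname{tr}A}{n}}+\frac{C\max_i\sigma_i^2\operatorname{tr}A}{n}+\|A\|\,|\mathbb P_n\sigma^2-1|. \tag{A8}
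$$

*The model.* Rescale so that $\lambda_r=1$. Fix a small $\varepsilon>0$ and put $\kappa=\varepsilon^4$, $v=\varepsilon^{-3}$ and $\gamma=\varepsilon^{-5/2}$. The constants $c,C$ below do not depend on $\varepsilon$. Each observation has one of four types, and coordinates not listed are zero.

| Type | Probability | Nonzero coordinates of $\xi$ |
|---|---|---|
| $1$ | $1/2$ | those with $k<r$ are iid $N(0,2)$ |
| $+$ | $\kappa$ | $\xi^{(r)}=(2\kappa)^{-1/2}$, and those with $k>r$ are iid $N(0,v)$ |
| $-$ | $\kappa$ | $\xi^{(r)}=-(2\kappa)^{-1/2}$ |
| $0$ | $1/2-2\kappa$ | those with $k>r$ are iid $N(0,v_0)$ |

Here $v_0=(1-\kappa v)/(1/2-2\kappa)\le3$. The covariance is the identity, and Condition 1 holds with $K$ depending only on $\varepsilon$.

The matrix $\hat\Omega$ is the direct sum of an upper block, on $k<r$, and a lower block
$$
\begin{pmatrix}\omega_0&\omega^T\\ \omega&\Sigma\end{pmatrix},\qquad \omega_0=\frac{n_++n_-}{2\kappa n},
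$$
where $n_\pm$ count the types. Given the types, $\omega$ is centered normal with covariance $vn_+\Lambda_-/(2\kappa n^2)$, where $\Lambda_-=\operatorname{diag}(\lambda_k)_{k>r}$.

*The leading eigenvector of the lower block.* Let $d>0$ solve $nd=\gamma\operatorname{tr}A_-$, where $A_-=\Lambda_-\{(1+d)I-\Lambda_-\}^{-1}$. Since $\rho^-(d)/2\le\operatorname{tr}A_-\le\rho^-(d)$, we have $d\le\gamma\delta\le d_n$ for large $n$. With $\Delta^-=\rho^-(d_n)^2/n$, it follows from (4) that
$$
\kappa nd^2\ge\Delta^-/(4\varepsilon)\ge c/\varepsilon. \tag{A9}
$$
The following three statements hold together with probability at least $1-C\varepsilon^{1/4}-o(1)$:
$$
\Big|\frac{n_\pm}{\kappa n}-1\Big|\le\frac d2,\qquad 
\pm(\Sigma-\Lambda_-)\preceq\frac{(1+d)I-\Lambda_-}{2},\qquad 
\omega^T\{(1+d)I-\Lambda_-\}^{-1}\omega\ge3d .
$$
The first follows from Chebyshev's inequality and (A9). The second follows from (A8), because $\mathbb E\sigma^4\le C\varepsilon^{-2}$ and $\|A_-\|^2\le\|A_-\|\operatorname{tr}A_-\le n/\gamma$. For the third, the left side is at least $v\,g^TA_-g/(3n)$ on the first event, with $g$ standard normal. Apply the Chernoff bound $\mathbb P(g^TA_-g\le t\operatorname{tr}A_-)\le\sqrt{et}$ with $t=9\gamma/v$.

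On this event, $\|\Sigma\|\le1+d/2$ and $\omega^T\{(1+d)I-\Sigma\}^{-1}\omega\ge2d$. The equation $x=\omega_0+\omega^T(xI-\Sigma)^{-1}\omega$ therefore has a root $x>1+d$, which is the largest eigenvalue of the lower block. Its unit eigenvector $(u_0,u)$, with $u_0>0$, satisfies
$$
u_0^{-2}=1+\omega^T(xI-\Sigma)^{-2}\omega\le1+\frac{x-\omega_0}{x-1-d/2}\le4,\qquad u^T\omega=(x-\omega_0)u_0 .
$$
Project the scores on this vector and divide by $\sqrt{nx}$. The sum over types $+$ and $-$ is exactly
$$
u_0\sqrt{2\kappa n/x}\,\{x-n_-/(\kappa n)\}\ge c\sqrt{\kappa n}\,d .
$$
Changing the signs of type $0$ observations preserves $\hat\Omega$, so their sum has second moment at most one. By (A9), the term $T$ of Definition 2.1 belonging to this eigenvector satisfies $T\ge c\Delta^-/\varepsilon$, outside a further event of probability $C\varepsilon$.

*The other selected eigenvectors.* Apply (A8) to the upper block and to $\Sigma$, with weights $\lambda_k/(|\lambda_k-\tau|+d_n\tau)$. The weighted errors are $o_P(1)$ because $\delta/d_n\to0$. Let $r'=\#\{k<r:\lambda_k>(1+d_n)\tau\}$. With probability tending to one, $\|\Sigma\|\le(1+d_n/4)\tau$, while the upper block has at least $r'$ eigenvalues of size $(1+d_n/2)\tau$ or more.

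By interlacing, at most $r$ eigenvalues of $\hat\Omega$ exceed $\|\Sigma\|$. Hence $x$ and the leading $r'$ eigenvalues of the upper block are all selected. By sign symmetry, the latter contribute a quadratic form in independent signs whose matrix is a projection of rank $r'$. It has conditional mean $r'$ and variance at most $2r'$.

Using (4), with probability at least $1-C\varepsilon^{1/4}-o(1)$,
$$
R-r\ge c\Delta^-/\varepsilon-(r-r')-\sqrt{r/\varepsilon}\ge(c\varepsilon^{-1}-C\varepsilon^{-1/2})\Delta^- .
$$
The critical value is $r+O(\sqrt r)=r+O(\Delta^-)$. Taking $\varepsilon$ small completes the proof. ∎

### A.5 Proof of Theorem 2.5

Let $\rho_0$ be the sum in (5). Termwise comparison gives $\rho(0)\le2r+2(r+1)\rho_0$. So (5) implies $\Delta\to0$, and Theorem 2.3 gives sufficiency.

Conversely, the $r$th term of $\Delta=\delta\rho(\delta)$ shows that $\Delta\le1/2$ forces $\delta\tau\le\lambda_r-\tau$. In that case $\rho_0\le\rho(\delta)=\sqrt{n\Delta}$. Thus (5) is equivalent to $\Delta\to0$.

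For necessity, it suffices to construct models along a subsequence on which $\Delta\ge c$. After passing to a further subsequence, one of three cases holds. Put $g_n=(\lambda_r-\tau)/\tau$.

**Case 1: $\delta\to0$, and either $\Delta\to\infty$ or $\sqrt n\,g_n\to\infty$.** If $\Delta\to\infty$, the first $r$ terms of $\rho(\delta)$ total at most $r/\delta=o(n\delta)$. Take $d_n=\delta\min(\sqrt\Delta,\delta^{-1/2})$. Then $\rho^-(d_n)\ge(\delta/d_n)\rho^-(\delta)\ge c\sqrt n$.

Otherwise we may assume that $\Delta$ is bounded, so $\delta\asymp n^{-1/2}$. The first $r$ terms total at most $r(1+1/g_n)=o(\sqrt n)$. Take $d_n=\min(g_n,n^{-1/4})$. Then $\rho^-(d_n)\ge\rho^-(0)/2\ge c\sqrt n$.

In both situations Theorem 2.4 applies.

**Case 2: $\delta\ge c$.** The equation for $\delta$ gives $t:=\sum_{k>r}\lambda_k\ge cn\lambda_r$. Let $\xi=\sigma g$ with $g$ standard normal. Let $\sigma^2=n^{1/4}$ with probability $1/n$, and otherwise let it be the constant that makes $\mathbb E\sigma^2=1$. Then $\mathbb E\sigma^8\le2$, so the model is regular.

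Let $\mathbf U$ be the $n\times p$ score matrix, and let $P$ project onto its first $r$ left singular vectors. Then $R=\mathbf 1^TP\mathbf 1$. By sign symmetry and Khintchine's inequality, $\mathbb ER^3$ is bounded and
$$
\operatorname{Var}R=2r-2\,\mathbb E\sum_iP_{ii}^2 .
$$
With probability tending to $1/e$, exactly one observation has the large scale. Condition on this event, and label that observation first. By (A8), the contribution of the others to $\hat\Omega$, restricted to coordinates $k\ge r$, has norm $O_P(t/n)$. Interlacing gives $\|(I-P)\mathbf U\|^2=n\hat\lambda_{r+1}=O_P(t)$.

Let $w$ be the unit vector along the part of $U_1$ with $k>r$. The first entry of $\mathbf Uw$ has square $n^{1/4}t\{1+o_P(1)\}$, and its other entries have total square $O_P(t)$. Hence $P_{11}\to1$ in probability. It follows that $\limsup\operatorname{Var}R\le2r-2/e$, which rules out a $\chi^2_r$ limit.

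**Case 3: $\Delta$ and $\sqrt n\,g_n$ are bounded.** Rescale so that $\lambda_r=1$. Let $X$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Let $X'=\pm\sqrt{3|X|/2}$ with an independent fair sign. Then
$$
\mathbb EX^2=\mathbb EX'^2=\mathbb EX^3=2,\qquad \mathbb EXX'^2=1 .
$$
Put $h=\sqrt{(r+1)/2}$ and use $r+1$ equally likely types. In type $k<r$, set $\xi^{(k)}=hX$. In type $r$, set $(\xi^{(r)},\xi^{(r+1)})=h(X,X')$. In type $0$, let the coordinates $k>r+1$, if any, be iid $N(0,r+1)$. All other coordinates are zero. The model is regular, and $\hat\Omega$ splits into $r-1$ scalar blocks, a $2\times2$ block and a last block.

In this case write $Z=(Z_1,\dots,Z_{r+1})$. Let $V$ be the vector with entries
$$
\sqrt nH_{kk}-hZ_k\ \ (k\le r),\qquad \sqrt nH_{r+1,r+1}-\tfrac h2Z_r,\qquad \sqrt nH_{r,r+1}-\tfrac h2Z_{r+1},
$$
together with the standardized count of type $0$. The third moments above show that $V$ is uncorrelated with $Z$. So the two converge to independent normal vectors.

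Restrict to $|V|<1$, an event of positive limiting probability. Apply (A8) to the last block with weights $\lambda_k/(\tau-\lambda_k+M\delta\tau)$ and $M$ large. Given the types and the first $r+1$ coordinates, that block has norm at most $1+M\delta\le1+C/\sqrt n$ with probability at least $1/2$.

For a large constant $C_1$, define
$$
\mathcal O=\{z:\ z_r>C_1,\ \ z_k>z_r\text{ for }k<r,\ \ |z_{r+1}|<\sqrt{z_r}\}.
$$
Suppose that the preceding events hold, that $Z$ lies in a given bounded subset of $\mathcal O$, and that $n$ is large. The constants below do not depend on the subset. After subtracting $I$ and multiplying by $\sqrt n$, the $2\times2$ block equals
$$
\frac h2\begin{pmatrix}2Z_r&Z_{r+1}\\ Z_{r+1}&Z_r\end{pmatrix}+O(1).
$$
On this scale, its larger eigenvalue and all the scalar blocks are at least $hZ_r-C$. Every other eigenvalue is at most $hZ_r/2+C$. So the scalar blocks and the leading eigenvector of the pair are selected.

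The angle $\phi$ of that eigenvector satisfies $\tan2\phi=\{2Z_{r+1}+O(1)\}/\{Z_r+O(1)\}$. Thus $\phi$ differs from the angle of $(Z_r,Z_{r+1})$ by $O(1/Z_r)$. Consequently $R\ge|Z|^2-C$.

Suppose now that $R$ converged to $\chi^2_r$. For $s>1$, apply the last inequality to bounded truncations of $x\mapsto\exp\{(1-s^{-2})x/2\}$. Let $n\to\infty$, and then remove the truncation and the bound on $Z$ by monotone convergence. This gives
$$
s^r=\mathbb E\exp\{(1-s^{-2})\chi^2_r/2\}\ge c\int_{\mathcal O}e^{-|z|^2/(2s^2)}\,dz\ge cs^{r+1/2}
$$
for all large $s$, a contradiction. ∎

### A.6 Proof of Theorem 2.6

Use the notation of Appendices A.2 and A.3, with $\tau=1$ and $\theta\in[-\pi,\pi]$. Subscripts $+$ and $-$ now denote the coordinates $k\le r$ and $k>r$.

Put $A_0=\Lambda|\Lambda-I|^{-1}$. The gap assumption gives $\|A_0\|\le C$ and, for every $M$, $A_0\preceq2A$ for large $n$. Hence $\operatorname{tr}A_0=O(\sqrt n)$, Lemma A.1 holds for $A_0$, and Lemma A.2 gives $\|A_0^{1/2}\hat HA_0^{1/2}\|=o_P(1)$. With probability tending to one, $\hat\lambda_r>1>\|\hat\Omega_{--}\|\ge\hat\lambda_{r+1}$, and so
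$$
R=\frac1{2\pi}\int_{-\pi}^\pi F\,d\theta .
$$
With $G_-=(B_-^{-1}+\hat H_{--})^{-1}$ and $y=\hat Z_+-\hat H_{+-}G_-\hat Z_-$, block inversion gives
$$
F=\hat Z_-^TG_-\hat Z_-+y^T(B_+^{-1}+\hat H_{++}-\hat H_{+-}G_-\hat H_{-+})^{-1}y .
$$
The first term is a combination of functions $1/(x-e^{\mathrm i\theta})$ with $0\le x<1$, so it integrates to zero. The inverse in the second term is $B_++o_P(1)$, uniformly in $\theta$.

Weight the lower coordinates by $A_0^{1/2}$. Then $H_{-+}$ has norm $O_P(n^{-1/4})$, $(\hat H-H)_{-+}$ has norm $O_P(n^{-1/2})$, $Z_-$ has norm $O_P(n^{1/4})$, and $\hat Z-Z$ has norm $o_P(1)$. Also $A_0^{-1/2}(G_--B_-)A_0^{-1/2}=o_P(1)$ on the lower block. Therefore
$$
y=Z_+-H_{+-}B_-Z_-+o_P(1)
$$
uniformly in $\theta$. The calculation giving (A7), with $B_+$ replaced by zero, shows that $H_{+-}B_-Z_-$ has variance $O(n^{-1/2})$. So $y_j-h_j(e^{\mathrm i\theta})$ tends to zero in $L^2(d\theta)$, in probability, where
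$$
h_j(z)=Z_j+\frac1{\sqrt n}\sum_{k>r}\frac{\lambda_k}{z-\lambda_k}\,\mathbb E\,\xi^{(j)}(\xi^{(k)})^2 .
$$
These functions are uniformly $O_P(1)$ and holomorphic on $|z|\ge1$, including at infinity. Expanding in Laurent series gives
$$
\frac1{2\pi}\int_{-\pi}^\pi\varphi_\theta(\lambda_j)\,h_j(e^{\mathrm i\theta})^2\,d\theta=h_j(\lambda_j)^2=(Z_j+b_j)^2 .
$$
Summing over $j\le r$ proves the expansion, and Lyapunov's theorem gives the limit. ∎

### A.7 Proof of Corollary 3.1

For $r/2\le k\le2r$, the $k$th term of $\rho(t)$ has order $r/(|k-r|+1+tr)$. The other terms total $O(r)$. Thus, for $0\le t\le1/2$,
$$
\rho(t)\asymp\rho^-(t)\asymp r\log\min(r,1/t).
$$
The stated range is equivalent to $r^{3/2}\log^2r=o(n)$. In this range (1) gives $\Delta=o(\sqrt r)$, and Theorem 2.3 applies.

Otherwise $r^{3/2}\log^2r\ge cn$ along a subsequence. Put $\ell=\log(n/r)\to\infty$. Then $\delta\asymp r\ell/n$. For $d_n=r\ell^2/n$, we have $d_n\to0$, $d_n/\delta\to\infty$ and
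$$
\rho^-(d_n)^2/n\asymp r^2\ell^2/n\ge c\sqrt r .
$$
The count in (4) is $O(1+rd_n)=O(r^2\ell^2/n)$, so Theorem 2.4 applies. ∎
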